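# Cache misses for sorting and convex hulls on the multicore model when keys may be linearly coded

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharma and Sen sort $n$ keys and construct convex hulls with $O(\frac nB\log_M n)$ expected cache misses on $p\le n/M$ cores, where $M$ is the size of a private tall cache and $B$ is the block size. We ask how far this can be improved when memory words may hold arbitrary linear combinations of the real inputs and a core may test any polynomial of its cached words. For randomized algorithms of this kind whose parallel time is within a factor $(M\log n)^{O(1)}$ of optimal, we prove that sorting, multi-search with $n^{\Omega(1)}$ splitters, and 2-D and 3-D convex hulls require
$$\Omega\left(\frac{n\log n}{\log (n/p)+B\log M+B(\log\log n)^2}\right)$$
cache misses. The bound concerns only finding the combinatorial answer. It holds even if every permutation, and every other linear map, can be applied for the cost of one scan.

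We also show that coding helps. With exact real arithmetic, sorting and planar hulls take $O(n\log n/\log(n/p))$ expected block transfers. On an ordinary real RAM with constantly many registers and no floor function, they take $O(n)$ expected memory accesses and $O(n^{1+\varepsilon})$ expected operations. For these two problems, when local computation is free, the cache is tall and $M\ge 2^{(\log\log n)^2}$, the lower bound is therefore tight, and the Sharma–Sen bound is optimal exactly when $\log(n/p)=O(B\log M)$.

## 1 Introduction

In the private-cache multicore model, each of $p$ cores has a cache of $M$ words and exchanges blocks of $B$ words with a shared memory. As in Sharma and Sen [19], we assume $n\ge Mp$. We also take $M\ge2$ to be a multiple of $B$. Logarithms are binary.

Sharma and Sen describe their bound of $O(\frac nB\log_M n)$ cache misses as best possible. This is true for algorithms that only move and compare keys. A geometric algorithm, however, runs on a real RAM, where it can add a thousand coordinates together and store the sum in one word. We study the following model, which allows such coding.

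**Coded algorithms.** The input consists of real variables $x_1,\dots,x_\nu$ stored in consecutive blocks. All other words are initially zero. At all times every word holds a linear form in the variables. A controller with unlimited private memory directs all the cores. It may flip coins, and it chooses each step as an arbitrary function of all earlier coin flips and test outcomes. The other steps are as follows.

1. **Combine.** A core replaces its cached words by any real linear combinations of them. This is free.
2. **Test.** A core reports whether a given real polynomial, of any degree, is positive on its cached words. This is free.
3. **Round.** One or more cores each read or write one block. The written blocks are distinct, and reads precede writes. Each transfer costs $1$.
4. **Bulk map.** For any $k$, any $k$ blocks of memory are overwritten with arbitrary linear combinations of the words in any $k$ blocks. This costs $k$.

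At the end the controller announces a combinatorial answer, such as the list of indices in sorted order. We require that the expected number of steps, coin flips included, has a finite bound that does not depend on the input values. The algorithm may know $M$, $B$ and $p$.

We use two measures of performance.

- *Cost* $Q$ is the total cost of the steps. For an ordinary multicore algorithm it is at most a constant times the number of cache misses, since each write-back can be charged to a miss. We charge nothing for contention on a block.
- *Rounds* $T$ is the number of rounds. It is at most a constant times the parallel time.

Bulk maps and the free controller are included to make the lower bound stronger. Our algorithms use no bulk maps, and our sequential algorithm runs on an ordinary real RAM.

**Compound words.** Hull algorithms also store values such as the intersection point of two input lines. We may therefore let a word be a rational function of $c=O(1)$ linear forms, where the forms of a newly computed word lie in the span of the forms already in that cache. Storing the $c$ forms in place of the word gives a coded algorithm with parameters $cM$ and $cB$. Our lower bound proofs need only that $Mp=O(n)$ and that the input occupies $O(n/B)$ blocks, so they cover compound words too.

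### 1.1 Previous Related Work

Write $\mathrm{sort}(n)=\frac nB\log_M n$, and assume a tall cache for this discussion. Aggarwal and Vitter [2] proved an $\Omega(\mathrm{sort}(n))$ bound for comparison sorting. They also proved an $\Omega(\min\{n,\mathrm{sort}(n)\})$ bound for permuting indivisible records. Arge et al. [5] studied the parallel version of their model.

Cole and Ramachandran [8] attain $O(\mathrm{sort}(n))$ misses obliviously, with critical path $O(\log n\log\log n)$. Sharma and Sen [19] attain it for sorting, multi-search and convex hulls in expected time $O(\frac np\log n+\log n\log\log n)$. Their hull algorithm assumes $M\ge B^{2+2/7}$.

Arge and Miltersen [6] proved lower bounds for geometric problems under an indivisibility assumption. Erickson [10] proved $\Omega(\mathrm{sort}(n))$ for external algebraic decision trees, and $\Omega(\min\{n,\mathrm{sort}(n)\})$ when any finite internal computation is allowed. His is the closest model to ours. It branches on functions of the cached input numbers, but it does not send computed reals back to memory.

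Lower bounds that allow coding were derived from the undirected network coding conjecture by Adler et al. [1] and Farhadi et al. [11]. That conjecture has now been refuted [23]. Li, Li and Liu [16] have used coded data movement to sort integers below the comparison bound for some parameters, such as $M=2B$. It is thus of interest to have a sorting lower bound that does not depend on data movement being hard.

On the algorithmic side, Han [14] sorts reals in $O(n\sqrt{\log n})$ time by rounding them to integers of unbounded length. Tao's notes [21] record the question of whether $O(n)$ transfers suffice when $B$ is small. We answer it affirmatively for words that hold exact reals.

| Model | Transfers to sort | Condition | Source |
|---|---|---|---|
| Comparisons | $\Omega(\mathrm{sort}(n))$ | no coding | [2] |
| Polynomial tests | $\Omega(\mathrm{sort}(n))$ | no coding | [10] |
| Integers, any coding | $\Omega(\min\{n,\mathrm{sort}(n)\})$ | a conjecture since refuted | [11] |
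| Multicore, oblivious | $O(\mathrm{sort}(n))$ | tall cache | [8, 19] |
| Linear coding, bulk maps | $\Omega(\min\{n\log_{n/p}n,\mathrm{sort}(n)\})$ | $M\ge2^{(\log\log n)^2}$, $T\le\frac np(M\log n)^{O(1)}$ | this paper |
| Linear coding | $O(n\log_{n/p}n)$ | exact reals, randomized | this paper |

### 1.2 Our Work

Our main result (Theorems 3.1 and 5.1) is the lower bound for coded algorithms stated in the abstract. The restriction on parallel time is unnecessary when $p\le M^{O(1)}$. A shorter argument shows that for optimal speed-up and $n/p\le M^{O(1)}$, the bound of [19] is tight with no $\log\log n$ loss.

The usual proofs bound the information gained from one transfer, and this fails under coding. If one key is far larger than the others, then the two words $\sum x_i$ and $\sum i\,x_i$ reveal its index, which is $\log n$ bits. The algorithm can subtract that key and repeat. In Section 6 we turn this observation into an algorithm for arbitrary real inputs. Arguments about data movement also fail, because in our model permuting costs only $O(n/B)$.

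We instead use the fact that an algorithm must choose its linear combinations before it knows the answer. A family of subspaces fixed in advance reveals little about the order (Lemma 2.2). We show that at most time scales, most of the data an algorithm reads was in this sense fixed in advance.

Several ingredients have precedents.

- The reduction to order-determined behaviour follows [17, 10].
- Classifying reads by a binary tree over time follows Valiant [22] and Pătraşcu and Demaine [18].
- Lemma 2.2 says that a vertex of a Minkowski sum decomposes uniquely, applied to the matroid polytopes of Edmonds [9].
- Our algorithm uses random scaling in the spirit of precision sampling [4], and it removes one scale at a time as in Frank and Tardos [12].

## 2 Some basic lemmas

The number of sequences of $a$ nonnegative integers with sum at most $b$ is
$$\binom{a+b}{a}=\binom{a+b}{b}\le\bigl(3(1+a/b)\bigr)^b. \tag{1}$$
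This also bounds the number of bit strings of length $a$ with at most $b$ ones. When we apply (1), shorter sequences are padded with zeros.

### 2.1 Pivots

This subsection is valid over any field. Fix a linear order $\pi$ on the indices $1,\dots,\nu$. The *leading index* of a nonzero form is the first index under $\pi$ at which it has a nonzero coefficient.

For a space $V$ of forms, let $P(V)$ be the set of leading indices of its nonzero members. We call these the *pivots* of $V$. The *ordered pivots* are $P(V)$ listed according to $\pi$. For a set $G$ of indices, $V|G$ is the space obtained by deleting all coefficients outside $G$.

**Lemma 2.1.**

(a) *For every initial segment $I$ of $\pi$, $|P(V)\cap I|=\dim(V|I)$. In particular, $|P(V)|=\dim V$.*

(b) *$V$ has a unique basis $(f_q)_{q\in P(V)}$ in which $f_q$ has coefficient $1$ at $q$ and $0$ at the other pivots. The leading index of $f_q$ is $q$.*

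(c) *If $C\subseteq V$, then $P(C)\subseteq P(V)$. The ordered pivots of $C$ are determined by $C$ and the ordered pivots of $V$.*

(d) *$P(V)\cap G\subseteq P(V|G)$.*

**Proof:** Extending $I$ by the next index $q$ raises $\dim(V|I)$ by one exactly when some form vanishes on $I$ but not at $q$. This gives (a).

A nonzero member of $V$ has a nonzero coefficient at some pivot. Restriction to $P(V)$ is therefore injective, and by (a) it is bijective. The leading index of a member of $V$ is the first pivot at which its coefficient is nonzero. These facts give (b) and (c).

For (d), a form whose leading index lies in $G$ keeps that leading index after restriction. $\square$

**Lemma 2.2.** *Let $V_1,\dots,V_k$ be known spaces and $\pi$ an unknown order. The multiplicities $\mu(q)=|\{s:q\in P(V_s)\}|$ determine every set $P(V_s)$.*

**Proof:** Suppose that orders $\pi$ and $\pi'$ give pivot sets $P_s$ and $P'_s$ with the same multiplicities. Let $I$ be an initial segment of $\pi$. By Lemma 2.1(b), members of $V_s$ can have arbitrary coefficients on $P'_s$. Hence
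$$|P'_s\cap I|\le\dim(V_s|I)=|P_s\cap I|.$$
Summed over $s$, both sides equal $\sum_{q\in I}\mu(q)$. So equality holds for every $s$ and every $I$, which implies $P'_s=P_s$. $\square$

### 2.2 Separated inputs

Consider a deterministic coded algorithm. Its *transcript* is the sequence of its test outcomes. The transcript so far determines the form held in every word.

Suppose a core reads a block when its cached forms span $C$. We define its *view* to be $V=C+\mathrm{span}(\text{block})$ until its next read. Before its first read, its view is the zero space. The view always contains the cached forms, and it has dimension at most $2M$. The at most $B$ members of $P(V)\setminus P(C)$ are called *fresh* at this read.

Suppose that an input $x^\pi$ is assigned to every order $\pi$. We call the algorithm *order-driven* on these inputs if each test outcome on $x^\pi$ is determined by the earlier transcript and the ordered pivots of the testing core's view.

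For an integer $\kappa\ge2$ and a real $t>1$, put $t_j=t^{\kappa^{\nu-j}}$. The *separated input* $x^\pi$ gives the value $t_j$ to the $j$-th variable under $\pi$.

**Lemma 2.3.** *Given finitely many deterministic coded algorithms, each with a bounded number of steps, there is a $\kappa$ such that for all large $t$ they are all order-driven on the separated inputs.*

**Proof:** Let $\kappa$ exceed the degree of every test. Consider a test made by a core with view $V$. Express its polynomial in the basis $(f_q)$ of Lemma 2.1(b). The resulting polynomial $\varphi$ depends only on the earlier transcript and on $P(V)$.

If $q$ is the $j$-th index under $\pi$, then $f_q(x^\pi)=(1+o(1))t_j$ as $t\to\infty$. All exponents in $\varphi$ are below $\kappa$. Distinct monomials therefore grow like distinct powers of $t$, and the fastest is the lexicographically largest with respect to the order of the pivots. For large $t$, its coefficient gives the sign, unless $\varphi$ is identically zero.

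There are finitely many tests and orders, so one threshold for $t$ serves for all of them. $\square$

### 2.3 Decoding one round

**Lemma 2.4.** *For an order-driven algorithm, suppose we know the transcript and the ordered pivots of all views just before a round. We can recover the same information just before the next round, or at termination, from*

(i) *the number of reads in this round at which $q$ is fresh, for every index $q$; and*

(ii) *one number in $\{1,\dots,2M\}$ for each fresh pivot of each read.*

**Proof:** For each read we know the spaces $C$ and $V$. Lemma 2.1(c) gives the ordered pivots of $C$. Together with (i), this gives the pivot multiplicities of the new views, and Lemma 2.2 gives each $P(V)$.

Let (ii) specify the position of each fresh pivot among the ordered pivots of its view. The other pivots keep their relative order, so we know all the new lists. These lists determine every test outcome until the next round. $\square$

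**Corollary 2.5.** *An order-driven algorithm with cost at most $Q$ and at most $T$ rounds has at most $(6M(1+T\nu/N))^N$ transcripts on the inputs $x^\pi$, where $N=QB$.*

**Proof:** Over the whole run, the data in (i) consist of at most $T\nu$ integers with sum at most $N$. Apply (1). The data in (ii) have at most $(2M)^N$ values. $\square$

## 3 Lower bound for sorting

Call a problem of size $n$ *order-rich* if it has the following two properties.

- It has instances of $O(n)$ words, each of which is zero or one of $\nu=O(n)$ variables.
- There is a set of $2^{\Omega(n\log n)}$ orders such that, for every $\kappa\ge2$ and all large $t$, their separated inputs are legal and no answer is correct for two of them.

Sorting is order-rich, with $\nu=n$ and all $n!$ orders.

**Theorem 3.1.** *Let $n\ge Mp$. Suppose that on every input, a coded algorithm solves an order-rich problem with probability at least $2/3$, with expected cost at most $Q$ and at most $T$ expected rounds.*

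(a) *We have*
$$Q=\Omega\left(\frac{n\log n}{\log (n/p)+B\bigl(\log M+\log(2+pT/n)+(\log\log n)^2\bigr)}\right).$$
*The term $\log(2+pT/n)$ may be omitted if $T\le\frac np(M\log n)^{O(1)}$ or if $p\le M^{O(1)}$.*

(b) *If $T=O(\frac np\log n)$, then $Q=\Omega(\frac nB\log_{n/p}n)$.*

**Proof:** Stop the algorithm before its cost, its number of rounds or its number of steps exceeds $20$ times the bound on the expectation. It remains correct with probability at least $2/3-3/20>1/2$. From now on, $Q$ and $T$ denote the resulting worst-case bounds, and $N=QB$.

Fixing the coins gives finitely many deterministic algorithms. Choose separated inputs for all of them by Lemma 2.3. By averaging, one of these algorithms is correct on half of the orders in the order-rich set. It has $2^{\Omega(n\log n)}$ transcripts on the separated inputs.

For (b), put $\lambda=N/n$. Corollary 2.5 gives
$$\log n=O\left(\lambda\log\frac np+\lambda\log\Bigl(1+\frac{\log n}{\lambda}\Bigr)\right).$$
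Let $\delta>0$ be a small constant. If $\lambda\ge\delta\log n$, we are done. Otherwise the second term is at most $\delta\log(1+1/\delta)\log n$, which can be absorbed into the left side. This proves (b).

For (a), we first show that $N=\Omega(n)$. A run reads at most $N$ input words. Its transcript is determined by the rank of each newly read variable among those read earlier. So there are at most $N!$ transcripts, and $N=\Omega(n)$ follows.

After increasing $Q$ by a constant factor, we may assume that $N\ge\max\{n,Mp\}$ and that the input occupies at most $Q$ blocks. We may also assume $N\le n\log n$, since otherwise (a) holds. Theorem 4.1 below now gives
$$n\log n=O\bigl(QL+N(\log M+\log(2+T/E)+\log^2L)\bigr),$$
where $E=2^L=\Theta(N/(Mp))$. Here
$$L\le\log(n/p)+\log\log n+O(1),\qquad \log L=O(\log\log n),\qquad T/E\le M\cdot pT/n.$$
Substituting these gives the bound in (a).

For the last sentence of (a), note that every round costs at least $1$, so we may take $T\le Q\le n\log n$. Under either hypothesis, $\log(2+pT/n)=O(\log M+\log\log n)$. $\square$

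### 3.1 Long integer keys

The real numbers entered the proof only through Lemma 2.3. The same bound holds for exclusive-or coding of sufficiently long keys.

**Corollary 3.2.** *Consider sorting $w$-bit integers in the model where words are exclusive-ors of whole keys and a test is an arbitrary Boolean function of one cache. Theorem 3.1 holds for algorithms with at most $\tau$ expected steps, provided that $w\ge w_0(n,M,\tau)$.*

**Proof:** The truncated algorithm contains at most $2^{20\tau+1}$ tests over all coin flips. Every subspace of $\mathbb F_2^w$ has a unique reduced echelon basis. Colour a subspace of dimension $k\le n$ by the outcomes of all the tests on all $M$-tuples of its members, with the tuples written in that basis. The number of colours is bounded independently of $w$.

The Graham–Leeb–Rothschild theorem [13] states that for any $k,d,r$ and all large $w$, every $r$-colouring of the $k$-dimensional subspaces of $\mathbb F_2^w$ is constant inside some $d$-dimensional subspace. Applying it once for each $k\le n$ gives an $n$-dimensional subspace in which colour depends only on dimension. Let $t_1>\dots>t_n$ be its reduced echelon basis, and define $x^\pi$ from these values.

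For any view, the values $f_q(x^\pi)$, taken in pivot order, form the reduced echelon basis of their span. Thus the algorithm is order-driven for every choice of coins. The rest of the proof is unchanged. $\square$

## 4 Counting the transcripts

**Theorem 4.1.** *Consider an order-driven algorithm with cost at most $Q$ and at most $T$ rounds, whose input occupies at most $Q$ blocks. Suppose $N=QB\ge Mp$. Let $E=2^L$ be the power of two with $4N/(Mp)\le E<8N/(Mp)$. Then the logarithm of the number of transcripts on the inputs $x^\pi$ is*
$$O\bigl(QL+N(\log M+\log(2+T/E)+\log^2L)\bigr).$$

### 4.1 Basic structure of the encoding

We describe a run to a decoder that simulates the algorithm. By Lemma 2.4, the main task is to say when each index is fresh. Corollary 2.5 spends about $\log T$ bits on each such event, which is too much for long runs.

We divide time into $E$ epochs and build a binary tree over them. Each index is routed from the root to the epochs in which it is fresh.

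Suppose an index is a pivot of data that a small time window reads, and this data existed before a much larger window began. Then Lemma 2.2 lets the index jump from the large window to the small one for $O(\log L)$ amortized bits, however many levels it skips. We show that $O(\log L)$ jumps per event suffice on average.

### 4.2 Detailed analysis

Fix an order $\pi$ and the run on $x^\pi$.

**Epochs and packets.** Divide the run into $E$ consecutive *epochs*, each with at most $R=\lceil T/E\rceil$ rounds. A new epoch starts just before round $jR+1$ for each $j\ge1$. Trailing epochs may be empty.

A *packet* is a list of $B$ forms. Packets are created in three ways.

1. Each input block is a packet created before the first epoch.
2. Each block written by a core or a bulk map is a new packet.
3. At the end of each epoch, the contents of all caches are recorded as $Mp/B$ *snapshot* packets.

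There are at most $Q+Q+8Q=10Q$ packets. We number them in order of creation.

The *supply* of epoch $e$ consists of the preceding snapshot, if there is one, and all packets created before $e$ that a core or a bulk map reads during $e$. There are at most $9Q$ *supply pairs* (packet, epoch).

**Windows.** A *window* is a node of the complete binary tree over the epochs, identified with its interval of time. Epochs have level $0$, and the root has level $L$.

For windows $X\subseteq Y$, let $U(X,Y)$ be the span of the packets that were created before $Y$ and belong to the supply of some epoch of $X$. Put $U(X)=U(X,X)$.

By induction on the steps of the run, every form that is cached, read or written during $X$ lies in $U(X)$. A packet that generates part of $U(X)$ was created either before $Y$ or during $Y$, and in both cases it lies in $U(Y)$. Hence
$$U(X,Y)\subseteq U(X)\subseteq U(Y). \tag{2}$$

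Let $A_e$ be the set of indices that are fresh at some read in epoch $e$. Then
$$A_e\subseteq P(U(e)),\qquad \sum_e|A_e|\le N. \tag{3}$$

**Jumps.** For a proper descendant $X$ of $Y$, define
$$W(X,Y)=\begin{cases}U(Y)&\text{if $X$ is a child of $Y$},\\ U(X,Y)&\text{otherwise}.\end{cases}$$
The space $W(X,Y)$ is spanned by packets created before $Y$.

For a fixed pair of levels, the dimensions of these spaces sum to at most $2\cdot9QB=18N$. Over all pairs of levels, they sum to at most
$$D=18NL^2.$$

A *jump* from $Y$ to $X$ with *label* $q$ is a triple $(Y,X,q)$ with $q\in P(W(X,Y))$.

**Lemma 4.2.** *For each epoch $e$ and each $q\in A_e$, one can choose a chain of jumps with label $q$ from the root to $e$, so that the union $\mathcal J$ of these chains has at most $N+9N\lceil\log L\rceil$ jumps.*

**Proof:** A *request* is a triple $(Y,X,q)$ in which $X$ is a proper descendant of $Y$ and $q\in P(U(X))$. Generation $0$ consists of the triples $(\text{root},e,q)$ with $q\in A_e$. By (3), these are requests and there are at most $N$ of them.

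Process each generation as follows. A request that is a jump is put in $\mathcal J$. Any other request *fails*. Let $a$ and $b$ be the levels of $X$ and $Y$ in a failing request. By (2), a request with $b=a+1$ is always a jump, so $b-a\ge2$.

Let $Z$ be the window between $X$ and $Y$ at level $\lfloor(a+b)/2\rfloor$. Put $(Y,Z,q)$ and $(Z,X,q)$ in the next generation, merging duplicates. Both are requests, since $U(X)\subseteq U(Z)$.

The level intervals $(a,b]$ that occur in generation $j$ arise by halving $(0,L]$ exactly $j$ times. Distinct ones are therefore disjoint, and their lengths are at most $\lceil L/2^j\rceil$. Failures occur in at most $\lceil\log L\rceil$ generations, so the process ends with the required chains.

It remains to count the failures in one generation. For fixed $X$ and $Y$, a failing label lies in $P(U(X))\setminus P(U(X,Y))$. By (2) and Lemma 2.1, the size of this set is
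$$\dim U(X)-\dim U(X,Y).$$
This is at most $B$ times the number of supply pairs whose epoch lies in $X$ and whose packet was created in $Y$ but before $X$.

For such a pair, the smallest window that contains both the creation of the packet and the epoch has its level in $(a,b]$. The intervals of one generation are disjoint, so each supply pair is counted for at most one choice of $(X,Y)$. A generation thus has at most $9QB=9N$ failures.

Each failure replaces one request by at most two, which gives the bound. $\square$

**Proof of Theorem 4.1:** For a window $Y$ other than the root, let $G_Y$ be the set of labels of the jumps in $\mathcal J$ that end at $Y$. For the root, let $G_Y$ be the set of all $\nu\le N$ indices.

Since $\mathcal J$ is a union of chains, every jump in $\mathcal J$ that leaves $Y$ has its label in $G_Y$. Also, $G_e=A_e$ for every epoch $e$. Both $|\mathcal J|$ and $\sum_Y|G_Y|$ are at most
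$$J=11N\lceil\log L\rceil.$$

Call $(X,q)$ a *candidate at $Y$* if $X$ is a proper descendant of $Y$ and $q\in P(W(X,Y)|G_Y)$. By Lemma 2.1(d), every $(Y,X,q)\in\mathcal J$ gives a candidate at $Y$. Over all windows, there are at most $D$ candidates.

The description of the run has five parts. Windows are listed in preorder, and indices in numerical order.

1. *The supply pairs.* These form a subset of size at most $9Q$ of a set of size $10QE$. By (1), this takes $O(QL)$ bits.
2. *For each internal window $Y$ and each $q\in G_Y$, the number of candidates at $Y$ with label $q$.* These are at most $J$ integers with sum at most $D$. They take $O(J\log(2+D/J))=O(N\log^2L)$ bits.
3. *For each candidate, a bit that says whether it comes from a jump in $\mathcal J$.* This string has length at most $D$ and at most $J$ ones. It also takes $O(N\log^2L)$ bits.
4. *For each epoch $e$, each of its rounds and each $q\in A_e$, the number of reads in that round at which $q$ is fresh.* These are at most $RN$ integers with sum at most $N$. They take $O(N\log(1+R))$ bits.
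5. *The positions required by Lemma 2.4(ii).* These take $O(N\log M)$ bits.

The total length is as claimed. We now show that the description determines the transcript.

The decoder reads part 1 and then simulates the epochs in order, maintaining the transcript and the ordered pivots of all views. Before simulating epoch $e$, it processes the internal windows $Y$ that begin with $e$, from the largest to the smallest.

When it reaches $Y$, it knows $G_Y$, because it has already processed every ancestor of $Y$. It also knows the forms in all packets created before $Y$. With part 1, it therefore knows every space $W(X,Y)|G_Y$, even for windows $X$ that lie in the future.

Part 2 gives the pivot multiplicities of this family of spaces. Lemma 2.2, applied to the order induced on $G_Y$, recovers all candidates at $Y$. Part 3 then identifies the jumps of $\mathcal J$ that leave $Y$.

After processing these windows, the decoder knows $G_e=A_e$. Parts 4 and 5, with Lemma 2.4, let it simulate epoch $e$. By induction it recovers the whole transcript. $\square$

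## 5 Convex hulls and multi-search

The answer to a convex hull problem is the combinatorial structure of the hull. The answer to a multi-search problem is the bucket of each of $n$ keys among $m$ sorted splitters.

**Theorem 5.1.** *Convex hull construction in two and three dimensions is order-rich. So is multi-search with $n^\varepsilon\le m\le n$, for fixed $\varepsilon>0$. Hence Theorem 3.1 applies to coded algorithms for these problems.*

**Proof:** For the planar hull, take $\nu=2n$ and assign the points $(t_{2j},t_{2j-1})$, $1\le j\le n$, to the input positions in any order. The segment between points $j+1$ and $j$ has slope
$$(1+o(1))\,t_{2j-1}/t_{2j}=(1+o(1))\,t^{(\kappa-1)\kappa^{\nu-2j}}.$$
For large $t$, these slopes increase strictly from left to right. All the points are therefore hull vertices, and each of the $(n-1)!/2$ undirected cyclic orders occurs. Keep one assignment for each.

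In three dimensions, place $n-1$ such points in the plane $z=0$. Add an apex $(0,0,z)$, where $z$ is one further variable, placed last in the order. The facets through the apex determine the cyclic order of the base.

For multi-search, take $\nu=n+m$. Each of the $(m+1)^n$ assignments of keys to buckets is realized by an order in which the splitters are sorted. $\square$

## 6 Sorting with a linear number of accesses

We now show that the term $\log(n/p)$ in Theorem 3.1(a) cannot be removed. An *access* reads or writes one word of shared memory. It costs $O(1)$ transfers.

### 6.1 Basic structure of the algorithm

Consider $g\ge2$ keys. We maintain a partition of them into *clusters*, listed so that every key in a cluster is smaller than every key in the next. Each cluster has a *leader*, and $r(i)$ denotes the leader of the cluster of $i$. The cache holds the two forms
$$S(r)=\sum_i c_i\,(x_i-x_{r(i)}),\qquad S'(r)=\sum_i i\,c_i\,(x_i-x_{r(i)}).$$

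The weights $c_i$ are random and widely spread, so that one term always dominates. The ratio $S'/S$ identifies that term, and $S$ approximately locates its key.

If the key is close to another leader, we move it there without accessing it. Otherwise we read it and make it a new leader. Approximate values guide these moves, and the exact corrections to $S$ and $S'$ are made in batches. Apart from the initial and final scans, every access is charged to a new leader.

### 6.2 Detailed analysis

**Lemma 6.1.** *There is a randomized procedure that, given any $g$ reals, sorts them with probability at least $1/2$ and otherwise reports failure. It makes $O(g)$ accesses, keeps $O(1)$ linear forms in the cache, and makes only linear tests. Its controller runs in $g^{O(1)}$ bit operations.*

**Proof:**

**Weights.** Put $\Gamma=100g^2$. Let $\Lambda$ be the least power of two that is at least $2g^4(2\log\Gamma+1)$, and put $H=2^\Lambda$. Choose $c_i=2^{\rho_i}$, with the $\rho_i$ independent and uniform in $\{0,\dots,\Lambda-1\}$.

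Call the weights *good* if any two nonzero numbers $c_i|x_i-x_j|$ and $c_{i'}|x_{i'}-x_{j'}|$ with $i\ne i'$ differ by a factor of at least $\Gamma$. A fixed quadruple $(i,j,i',j')$ violates this with probability at most $(2\log\Gamma+1)/\Lambda$. So the weights are good with probability at least $1/2$. Assume for now that they are good.

Let $s$ be any map from indices to indices for which some term of $S(s)$ is nonzero. Let $z=c_i(x_i-x_{s(i)})$ be the term of largest absolute value. Then
$$|S(s)-z|\le\frac{|z|}{100g},\qquad |S'(s)-iz|\le\frac{|z|}{100}. \tag{4}$$

Suppose $\tilde S$ and $\tilde S'$ approximate these two sums to within $|z|/(100g)$. Then $\tilde S=z(1+\alpha)$ and $\tilde S'=z(i+\beta)$, with $|\alpha|\le1/(50g)$ and $|\beta|\le1/50$. Consequently,
$$i\text{ is the integer nearest to }\tilde S'/\tilde S,\qquad \tilde S/c_i\text{ is within }1\%\text{ of }x_i-x_{s(i)}. \tag{5}$$

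**Start of a stage.** Begin with a single cluster, and compute $S(r)$ and $S'(r)$ in one scan. Whenever $S(r)=0$, (4) shows that every key equals its leader, and the sorting is complete. Otherwise we run a *stage*.

Put
$$u=|S(r)|,\qquad \sigma_k=\frac{u}{(100H)^k},\qquad \theta=\frac{\sigma_g}{1000g},\qquad \delta_j=x_j-x_{r(j)}.$$
By (4), $|\delta_j|\le2u$ and $|S'(r)|\le2gu$. The controller represents each approximate quantity as a rational multiple of $u$.

The stage refines each old cluster separately. It keeps a tentative leader $s(i)$ in the old cluster of $i$, starting with $s=r$. For old leaders, $\delta_j=0$.

The controller approximates $S'(r)$, and $\delta_j$ for each new leader $j$, to within $\theta/(2g^2H)$. It does so by binary search against rational multiples of $u$, which takes $O(g\Lambda)$ linear tests per number. The identities
$$S(s)=S(r)-\sum_i c_i\delta_{s(i)},\qquad S'(s)=S'(r)-\sum_i i\,c_i\delta_{s(i)} \tag{6}$$
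then give approximations $\tilde S,\tilde S'$ to $S(s),S'(s)$ with error at most $\theta$, without further accesses.

**The loop.** Let $k\le g-1$ be the number of new leaders so far in this stage. We maintain the invariant that leaders in the same old cluster are at least $\sigma_k$ apart. Repeat the following steps.

1. If $|\tilde S|\le\sigma_k/4$, leave the loop. By (4), every key is then within $\sigma_k/3$ of its tentative leader.

2. Otherwise the dominant term has $|z|\ge\sigma_k/5$, so $\theta\le|z|/(100g)$ and (5) applies. Find its index $i$ and a $1\%$ approximation $\tilde d$ to $d=x_i-x_{s(i)}$. Since $d\ne0$, the key $i$ is not a leader. Moreover,
$$|d|\ge\sigma_k/(5H)=20\sigma_{k+1}\ge100\,\theta.$$

3. For each leader $j$ in the old cluster of $i$, estimate $x_i-x_j=d+\delta_{s(i)}-\delta_j$. The error is at most $|d|/100+\theta\le|d|/50$.

4. If some estimate has absolute value at most $|\tilde d|/2$, set $s(i)$ to that leader $j$. Its true distance from $x_i$ is at most $0.525|d|$, so $i$ has moved to a strictly closer leader.

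5. If there is no such estimate, then every one of these leaders is at distance at least $0.475|d|\ge\sigma_{k+1}$ from $x_i$. Make $i$ a leader, set $s(i)=i$, and increase $k$. The invariant is preserved. Read $x_i$ and $x_{r(i)}$, and approximate $\delta_i$.

A key moves at most $g$ times in a stage, so the loop ends after $O(g^2)$ iterations. The first iteration reaches step 5, because $|S(s)|=\sigma_0$ and the only estimate in step 3 is $\tilde d$ itself. Thus every stage creates a leader.

**End of a stage.** By step 1 and the invariant, the new clusters inside an old cluster occupy disjoint intervals. They are ordered like their leaders. The controller knows this order, since its errors in the $\delta_j$ are far below $\sigma_k$.

For each new leader $j$, read $x_j$ and $x_{r(j)}$ once more. Apply (6) exactly, grouping the terms by leader, and replace $r$ by $s$.

**Cost.** A stage makes four reads per new leader, and at most $g-1$ leaders are created over all stages. With the first scan and the output, this gives $O(g)$ accesses. There are $O(g^3)$ iterations in all, and the controller's numbers have $g^{O(1)}$ bits.

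To handle weights that are not good, report failure if the procedure exceeds these bounds or reaches an undefined instruction. Finally, verify the proposed order by comparing consecutive keys, and report failure if it is wrong. $\square$

**Theorem 6.2.** *Fix $\varepsilon>0$. Consider a real RAM with $O(1)$ registers, random bits, and exact unit-cost $+,-,\times,\div$ and comparisons. It can sort $n$ reals, or construct the convex hull of $n$ points in the plane, with $O(n)$ expected memory accesses and $O(n^{1+\varepsilon})$ expected operations.*

**Proof:** The controller of Lemma 6.1 can be run as a polynomial-time Turing machine whose tapes are $O(1)$ stacks. As in [20], store a stack $b_1b_2\cdots$ in one register as $\sum_j(2b_j+1)4^{-j}$. Each stack operation then takes $O(1)$ arithmetic operations and comparisons. Coefficients and addresses are built in registers, one bit at a time.

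Repeating the procedure until it succeeds, we can sort $g$ records with $O(g)$ expected accesses and $O(g^C)$ expected operations, for an absolute constant $C$.

Pad the input so that $n$ is a power of two. Leighton's Columnsort [15] sorts $n$ records in four phases. Each phase sorts disjoint groups of $O(n^{2/3})$ records, and the phases are separated by fixed permutations given by simple index arithmetic.

A constant number of levels of recursion reduces the group size to at most $n^{\varepsilon/C}$, with a constant number of phases. Each phase takes $O(n)$ expected accesses and $O(n^{1+\varepsilon})$ expected operations.

For the hull, sort by abscissa and keep the highest and lowest point at each abscissa. The usual stack scan then finishes with $O(n)$ accesses. $\square$

### 6.3 Adaptation to multicore

**Theorem 6.3.** *Let $n\ge Mp$ and $M\ge B+c_0$, where $c_0$ is a suitable absolute constant. There are Las Vegas coded algorithms for sorting and planar convex hull that use no bulk maps, have expected cost $O(n\log_{n/p}n)$, and take $O(\frac np\log^3n)$ expected rounds.*

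**Proof:** Put $g=\lfloor n/p\rfloor$. There is a sorting network with $O(\log n/\log g)$ layers, each consisting of disjoint sorters with at most $g$ inputs. This is shown in [7] for large $g$, and it follows from [3] for bounded $g$.

Assign the sorters of a layer to the cores so that each core has $O(g)$ keys. Run Lemma 6.1 on each sorter until it succeeds. Store intermediate results one key per block, so that no two cores write to the same block.

A layer has expected cost $O(n)$. One attempt on all unfinished sorters takes $O(g)$ rounds, and the expected number of attempts until all have succeeded is $O(\log n)$. This proves the bounds for sorting.

For the hull, sort by abscissa and find the highest and lowest point at each abscissa by tournaments. Then merge adjacent upper hulls in a balanced binary tree, and do the same for lower hulls. The controller keeps the lists of hull indices.

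A bridge between two hulls of size at most $s$ is found by nested binary search with $O(\log^2 2s)$ orientation tests. Summed over the tree, this is $O(n)$ accesses in $O(n/p+\log^3n)$ rounds. $\square$

**Corollary 6.4.** *Suppose $n\ge Mp$, $M\ge\max\{B^{2+2/7},B+c_0\}$, and*
$$\log(n/p)+B\log M=\Omega\bigl(B(\log\log n)^2\bigr).$$
*The last condition holds, for example, if $M\ge2^{(\log\log n)^2}$. Among coded algorithms with compound words and $O(\frac np\log^3n)$ expected rounds, with or without bulk maps, the optimal expected cost of sorting and of planar convex hull is*
$$\Theta\left(\frac{n\log n}{\log(n/p)+B\log M}\right).$$
*In particular, in this range $O(\frac nB\log_Mn)$ is optimal if and only if $\log(n/p)=O(B\log M)$.*

**Proof:** The lower bound follows from Theorems 3.1 and 5.1. For the upper bound, use the better of Theorem 6.3 and the algorithm of [19]. $\square$

## 7 Future Work

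Our results leave four questions open.

1. Outside the range of Corollary 6.4, the term $(\log\log n)^2$ in Theorem 3.1 may leave a gap. We do not know whether this term is needed.
2. The lower bound covers linear coding and rational functions of constantly many linear forms. It does not cover stored words that are arbitrary nonlinear functions of many keys.
3. Theorem 6.2 uses unbounded precision and more than $O(n\log n)$ operations. We do not know whether $o(n\log n)$ accesses are possible with $O(n\log n)$ operations on the same machine.
4. For 3-D hulls we have only the lower bound. When $\log(n/p)$ is much larger than $B\log M$, we do not know whether coding improves on [19].
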